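\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\cl}{cl}

\title{An elementary proof of directional M-stationarity\\ for a class of bilevel programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns bilevel programs whose lower level problem may be nonconvex and has a fixed feasible set. Bai, Yao, Ye and Zhang derived a directional M-stationary condition for such programs under directional metric subregularity. We give a short self-contained proof of their theorem. It minimizes a smooth penalty function and obtains the multipliers from one quadratic inequality, with no variational principle and no nonsmooth calculus. We also show by an example that the original statement needs a closedness convention which its proof leaves implicit. With normals taken to the closure of the relevant graph, our proof covers every closed lower level feasible set.
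\end{abstract}

\section{Introduction}

The subject of this note is the bilevel program
\begin{equation}\label{BP}\tag{BP}
\min_{x,y}\ F(x,y)\quad \text{s.t.}\quad y\in S(x),\quad G(x,y)\le 0,
\end{equation}
in which $S(x)$ is the set of global minimizers of $f(x,\cdot)$ over a closed set $Y\subseteq\R^m$. The maps $F:\R^n\times\R^m\to\R$ and $G:\R^n\times\R^m\to\R^q$ are of class $C^1$, and $f:\R^n\times\R^m\to\R$ is of class $C^2$.

For a convex lower level problem, Ye and Ye \cite{YY} replaced the constraint $y\in S(x)$ by its first order condition and obtained Mordukhovich (M-)stationarity. Mirrlees' example \cite{M99} shows that this replacement can fail without convexity. Bai, Yao, Ye and Zhang \cite{BYYZ} observed that it often remains valid on a directional neighborhood. Their main theorem \cite[Theorem 4.1]{BYYZ} says that this is enough: if the replacement is valid along a critical direction, and the new constraint system is metrically subregular in that direction, then a local minimizer is M-stationary in that direction.

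\subsection{Existing proofs of directional optimality conditions}

Directional M-stationarity under directional metric subregularity goes back to Gfrerer \cite[Theorem 7]{Gfr13}. The proof in \cite{BYYZ} is a reduction to a result of this kind. It compares two directional neighborhoods, shows that the direction is tangent to the feasible set, and takes the multipliers from Ouyang, Ye and Zhang \cite[Proposition 4.1]{OYZ}. Two further rules for directional normal cones put the conclusion in its final form.

A second route uses directional calculus. Mao and Ye \cite[Theorem 3.8]{MY} combine directional versions of Fermat's rule, the sum rule and the rule for normals to a preimage. The multiplier comes from the last of these; see Benko, Gfrerer and Outrata \cite{BGO} for the finite dimensional calculus.

The most direct earlier proof that we know, and the closest to ours, is that of Bai and Ye \cite[Lemma 3.1 and Theorem 3.1]{BY} for inequality constraints. It passes to an exact penalty function, distinguishes two cases, and applies Ekeland's principle at points of the critical ray. It then uses the sum and chain rules for limiting subdifferentials, and two results on directional subdifferentials to pass to the limit. The arguments of \cite{BY,Gfr13,MY} allow nonsmooth data, which we do not treat. The exact penalty function, however, is nonsmooth even when the data are smooth.

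\subsection{A direct approach}

We minimize a quadratic penalty function on a small ball centered on the critical ray. If the center has ray parameter $t$, the radius $r$ and the penalty parameter $s$ are chosen with $s\ll r\ll t$. Since $r\ll t$, the minimizers have the right direction automatically. Comparing the minimizer with the center gives inequality \eqref{key} below. It shows both that the multiplier estimates are bounded and, since $s\ll r$, that the ball constraint is inactive. It only remains to set a gradient equal to zero.

The ingredients have a history. Proving multiplier rules by a quadratic penalty with a proximal term is the method of McShane \cite{McS}. A version with a slack variable appears in the proof of \cite[Theorem 6.14]{RW}, and Benko and Mehlitz \cite{BM} use penalization to derive directional asymptotic conditions. Andreani et al.\ \cite{AHPS} show that an error bound keeps penalty-type multiplier estimates bounded in nonlinear programming. Our lower bound on $F$ is Clarke's exact penalty estimate \cite[Proposition 2.4.3]{Clarke}. Base points on the ray and a radius chosen as a geometric mean also occur in \cite{BY}. What this note adds is the following.
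\begin{itemize}
\item We combine these ideas into a proof of \cite[Theorem 4.1]{BYYZ} that uses only compactness and ordinary differentiation. It cites no other result and needs no case distinction; see Theorem \ref{main} and Corollary \ref{closed}.
\item We settle a point of closedness. The statement in \cite{BYYZ} uses normals to the graph of the regular normal cone map of $Y$. This graph need not be closed, whereas \cite{OYZ} deals with closed sets. The statement can therefore be read in two ways: the graph is assumed locally closed, or normals are taken to its closure. We prove both versions. Example \ref{ex} shows that with neither convention the statement is false.
\end{itemize}

\subsection{Organization}

Section \ref{pre} collects definitions. Section \ref{reform} recalls the directional reformulation. Section \ref{opt} contains the theorem, its proof and the example.

\section{Preliminaries}\label{pre}

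Norms are Euclidean, $\B$ is the open unit ball, and $\nabla$ denotes a gradient or a Jacobian. The definitions below agree with those of \cite{BYYZ}.

\begin{defn}[Tangent and Normal Cones; \cite{Gfr13,GM,RW}]\label{cones}
Let $C$ be a subset of a Euclidean space and $p\in C$. The tangent cone, the regular normal cone and the limiting normal cone in direction $h$ are
\begin{align*}
T_C(p)&:=\{h \mid \exists\, t_k\downarrow0,\ p_k\in C:\ p_k=p+t_kh+o(t_k)\},\\
\widehat N_C(p)&:=\{\zeta \mid \langle\zeta,p'-p\rangle\le o(\|p'-p\|)\ \text{ for } p'\in C\},\\
N_C(p;h)&:=\{\zeta \mid \exists\, t_k\downarrow0,\ p_k\in C,\ \zeta_k\in\widehat N_C(p_k):\ p_k=p+t_kh+o(t_k),\ \zeta_k\to\zeta\}.
\end{align*}
For $p\notin C$ we set $\widehat N_C(p):=\emptyset$.
\end{defn}

\begin{defn}[Directional Neighborhood; \cite{Gfr13}]
For a direction $d$ and $\varepsilon,\delta>0$, let
\[
\V_{\varepsilon,\delta}(d):=\big\{z\in\varepsilon\B \ \big|\ \big\|\,\|d\|z-\|z\|d\,\big\|\le\delta\|z\|\|d\|\big\}.
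\]
In particular, $\V_{\varepsilon,\delta}(0)=\varepsilon\B$.
\end{defn}

We need two standard consequences of these definitions.

\begin{prop}\label{basic}
\begin{itemize}
\item[(a)] If $t_k\downarrow0$ and $d_k\to d$, then $t_kd_k\in\V_{\varepsilon,\delta}(d)$ for all large $k$.
\item[(b)] If $p$ is a point of $C$ nearest to $c$, then $c-p\in\widehat N_C(p)$.
\end{itemize}
\end{prop}
\begin{proof}
(a) We have $t_kd_k\to0$, and $d_k/\|d_k\|\to d/\|d\|$ if $d\ne0$.

(b) For $p'\in C$, expanding $\|c-p\|^2\le\|c-p'\|^2$ gives $\langle c-p,p'-p\rangle\le\frac12\|p'-p\|^2$.
\end{proof}

\section{Local reformulation of the lower level constraint}\label{reform}

Write $z=(x,y)$ and put
\[
\psi(z):=(y,-\nabla_yf(x,y)),\qquad \Gamma:=\gph\widehat N_Y,\qquad S_{\rm FO}(x):=\{y\mid\psi(x,y)\in\Gamma\}.
\]
A first order expansion of $f(x,\cdot)$ at a minimizer shows that $S(x)\subseteq S_{\rm FO}(x)$. Replacing $S$ by $S_{\rm FO}$ in \eqref{BP} gives a set constrained optimization problem (SCOP), whose feasible set is
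\[
\mathcal F:=\{z\mid G(z)\le0,\ \psi(z)\in\Gamma\}.
\]

\begin{defn}[{\cite[Definition 4.1]{BYYZ}}]\label{scop}
Program \eqref{BP} has an \emph{SCOP reformulation} at a feasible point $\bar z=(\bar x,\bar y)$ along $u\in\R^n$ if, for some $\varepsilon,\delta>0$,
\[
y\in S(x)\iff\psi(x,y)\in\Gamma\qquad\text{for all }(x,y)\in\bar z+\V_{\varepsilon,\delta}(u)\times\varepsilon\B.
\]
\end{defn}

This property is a hypothesis of the main theorem. For completeness we recall how it is verified in \cite{BYYZ}.

\begin{prop}[{\cite[Theorem 3.1]{BYYZ}}]\label{local}
Let $\bar z$ be feasible for \eqref{BP} and let $W$ be an open ball centered at $\bar y$. Suppose that for each $x\in\bar x+\V_{\varepsilon,\delta}(u)$ the set $S_{\rm FO}(x)\cap W$ is a singleton and $S(x)\cap W$ is nonempty. Then these two sets are equal for each such $x$, and so \eqref{BP} has an SCOP reformulation at $\bar z$ along $u$.
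\end{prop}
\begin{proof}
The second set is a nonempty subset of the first, which has one element.
\end{proof}

\section{Directional necessary optimality conditions for (BP)}\label{opt}

Let $\phi:=(G,\psi)$ and $\Omega:=\R^q_-\times\cl\Gamma$. Then $\phi$ is of class $C^1$ and $\Omega$ is closed. The linearized cone at $\bar z\in\mathcal F$ is
\[
L(\bar z):=\{d\mid \nabla G_i(\bar z)d\le0\text{ whenever }G_i(\bar z)=0,\ \ \nabla\psi(\bar z)d\in T_\Gamma(\psi(\bar z))\}.
\]
The system $G(z)\le0$, $\psi(z)\in\Gamma$ is \emph{metrically subregular at $\bar z$ in direction $d$} if there are $\kappa,\varepsilon,\delta>0$ such that
\begin{equation}\label{ms}
\dist(z,\mathcal F)\le\kappa\dist(\phi(z),\Omega)\qquad\text{for all }z\in\bar z+\V_{\varepsilon,\delta}(d).
\end{equation}
This is the condition used in \cite{BYYZ}, since closing a set does not change the distance to it. The hypotheses of the next theorem are thus exactly those of \cite[Theorem 4.1]{BYYZ}.

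\begin{thm}\label{main}
Let $\bar z$ be a local minimizer of \eqref{BP} at which \eqref{BP} has an SCOP reformulation along $u$. Let $d=(u,v)\in L(\bar z)$ satisfy $\nabla F(\bar z)d=0$ and \eqref{ms}. Then there are $\bar\beta\in\R^q$ and $\bar\zeta=(\bar\mu,\bar\nu)\in\R^{2m}$ such that
\begin{align}
&0=\nabla F(\bar z)+\nabla G(\bar z)^T\bar\beta+\nabla\psi(\bar z)^T\bar\zeta,\label{M1}\\
&\bar\zeta\in N_{\cl\Gamma}(\psi(\bar z);\nabla\psi(\bar z)d),\label{M2}\\
&\bar\beta\ge0,\qquad\bar\beta\perp G(\bar z),\qquad\bar\beta\perp\nabla G(\bar z)d.\label{M3}
\end{align}
\end{thm}

\begin{proof}
We may assume $F(\bar z)=0$. Let $\ell$ be a Lipschitz constant of $F$ near $\bar z$. All statements below are for large $k$.

\medskip\noindent\emph{Step 1: the penalized problem.}
Take $t_k\downarrow0$ from the definition of $\nabla\psi(\bar z)d\in T_\Gamma(\psi(\bar z))$, and put $a_k:=\bar z+t_kd$. Since also $G(\bar z)+t_k\nabla G(\bar z)d\le0$, a first order expansion gives $\dist(\phi(a_k),\Omega)=o(t_k)$. Likewise $F(a_k)=o(t_k)$. Hence the positive numbers
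\[
s_k:=\dist(\phi(a_k),\Omega)+|F(a_k)|+t_k^2,\qquad r_k:=\sqrt{s_kt_k}
\]
satisfy $s_k=o(r_k)$ and $r_k=o(t_k)$. Let $(z_k,p_k)$ solve
\begin{equation}\label{pen}
\min_{z,p}\ F(z)+\frac{\|\phi(z)-p\|^2}{2s_k}+\frac{\|z-a_k\|^2}{2r_k}\quad\text{s.t.}\quad\|z-a_k\|\le r_k,\quad p\in\Omega.
\end{equation}
A solution exists because the objective is continuous and coercive on the closed feasible set. Put
\[
\lambda_k:=\frac{\phi(z_k)-p_k}{s_k},\qquad w_k:=\frac{z_k-a_k}{r_k}.
\]
The point $p_k$ is a point of $\Omega$ nearest to $\phi(z_k)$. As $\|z_k-a_k\|\le r_k=o(t_k)$ and $\phi$ is locally Lipschitz,
\begin{equation}\label{dir}
z_k=\bar z+t_kd+o(t_k),\qquad s_k\|\lambda_k\|=\dist(\phi(z_k),\Omega)=o(t_k).
\end{equation}

\medskip\noindent\emph{Step 2: the estimate.}
By \eqref{dir} and Proposition \ref{basic}(a), inequality \eqref{ms} applies to $z_k$. So there is $z_k'\in\mathcal F$ with
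\[
\|z_k'-z_k\|\le s_k(\kappa\|\lambda_k\|+1)=o(t_k).
\]
Thus $z_k'=\bar z+t_k(u,v)+o(t_k)$. By Proposition \ref{basic}(a), applied to the $x$-component, $z_k'$ lies in the neighborhood of Definition \ref{scop}. It is therefore feasible for \eqref{BP}. Hence $F(z_k')\ge0$, and
\[
F(z_k)\ge-\ell s_k(\kappa\|\lambda_k\|+1).
\]
On the other hand, testing \eqref{pen} with $a_k$ and a point of $\Omega$ nearest to $\phi(a_k)$ gives
\[
F(z_k)+\frac{s_k}{2}\|\lambda_k\|^2+\frac{r_k}{2}\|w_k\|^2\le s_k+\frac{s_k}{2}.
\]
Combining the last two inequalities and dividing by $s_k/2$, we get
\begin{equation}\label{key}
\|\lambda_k\|^2+\frac{r_k}{s_k}\|w_k\|^2\le3+2\ell(\kappa\|\lambda_k\|+1).
\end{equation}
So $\{\lambda_k\}$ is bounded, and then $w_k\to0$ because $r_k/s_k\to\infty$.

\medskip\noindent\emph{Step 3: the limit.}
Since $\|w_k\|<1$, the ball constraint in \eqref{pen} is inactive, and the gradient in $z$ vanishes:
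\[
\nabla F(z_k)+\nabla\phi(z_k)^T\lambda_k+w_k=0.
\]
Pass to a subsequence on which $\lambda_k=(\beta_k,\zeta_k)\to(\bar\beta,\bar\zeta)$. This gives \eqref{M1}. Write $p_k=(g_k,\gamma_k)\in\R^q_-\times\cl\Gamma$. By \eqref{dir},
\begin{equation}\label{pk}
(g_k,\gamma_k)=\phi(z_k)-s_k\lambda_k=\phi(\bar z)+t_k\nabla\phi(\bar z)d+o(t_k).
\end{equation}
Nearest points in a product are found factor by factor. For the factor $\cl\Gamma$, Proposition \ref{basic}(b) gives $\zeta_k\in\widehat N_{\cl\Gamma}(\gamma_k)$, so \eqref{M2} follows from \eqref{pk} and Definition \ref{cones}. For the factor $\R^q_-$ we have, componentwise, $g_k=\min\{G(z_k),0\}$ and $s_k\beta_k=\max\{G(z_k),0\}$. Thus $\bar\beta\ge0$. If $\bar\beta_i>0$, then $(g_k)_i=0$, and \eqref{pk} forces first $G_i(\bar z)=0$ and then $\nabla G_i(\bar z)d=0$. This proves \eqref{M3}.
\end{proof}

The conclusion printed in \cite[Theorem 4.1]{BYYZ} is \eqref{M1}--\eqref{M3} with $\Gamma$ in place of $\cl\Gamma$. The next two subsections compare the two forms.

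\subsection{The case where $\Gamma$ is locally closed}

\begin{cor}\label{closed}
In Theorem \ref{main}, suppose that $\Gamma$ is locally closed at $\psi(\bar z)$. Then \eqref{M2} reads
\[
(\bar\mu,\bar\nu)\in N_{\gph\widehat N_Y}\big(\bar y,-\nabla_yf(\bar x,\bar y);\ v,-\nabla(\nabla_yf)(\bar x,\bar y)(u,v)\big).
\]
\end{cor}
\begin{proof}
The sets $\Gamma$ and $\cl\Gamma$ agree near $\psi(\bar z)$, so they have the same regular normals there.
\end{proof}

The set $\cl\Gamma$ is the graph of the limiting normal cone map $N_Y:=N_Y(\cdot\,;0)$. So the corollary applies whenever $\widehat N_Y=N_Y$ near $\bar y$. This holds if $\bar y$ is interior to $Y$, if $Y$ is convex, or if $Y$ is given by smooth inequalities satisfying the Mangasarian--Fromovitz condition at $\bar y$ \cite[Theorems 6.9 and 6.14]{RW}. These cases include the settings of \cite[Theorems 4.2--4.4]{BYYZ} and the principal-agent application of that paper.

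\subsection{The case where $\Gamma$ is not locally closed}

In general the closure in \eqref{M2} cannot be removed, even if $S=S_{\rm FO}$ is single-valued and Lipschitz continuous and \eqref{ms} holds everywhere.

\begin{example}\label{ex}
Let $n=q=1$, $m=2$, $b:=(1,3)$, $R:=\R_-(1,1)$ and $D:=\R(1,-1)$. Take
\[
Y:=\R^2_+\cup R,\qquad f(x,y):=\tfrac12\|y-xb\|^2,\qquad F(x,y):=3x-2y_1,\qquad G\equiv-1.
\]
Then $\psi(x,y)=(y,xb-y)$ is linear, and
\[
\widehat N_Y(y)=\begin{cases}\widehat N_{\R^2_+}(y),&y\in\R^2_+\setminus\{0\},\\ \{0\},&y=0,\\ D,&y\in R\setminus\{0\}.\end{cases}
\]
Hence $\cl\Gamma$ is the union of the four polyhedral convex cones
\[
\R^2_+\times\{0\},\qquad \R_+(1,0)\times\R_-(0,1),\qquad \R_+(0,1)\times\R_-(1,0),\qquad R\times D.
\]

We first check the hypotheses of Theorem \ref{main} at $\bar z=0$ with $d=0$. If $\psi(x,y)=(y,\xi)$, then $y+\xi=xb$. So the preimages of the four cones under $\psi$ are
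\[
\{(x,x,3x)\mid x\ge0\},\qquad\{0\},\qquad\{0\},\qquad\{(x,2x,2x)\mid x\le0\}.
\]
All these points are mapped into $\Gamma$ itself, so their union is $\mathcal F$. Thus $S_{\rm FO}(x)$ is a singleton for each $x$. As $S(x)\ne\emptyset$, we have $S=S_{\rm FO}$. On $\mathcal F$ we have $F=|x|$, so $\bar z$ solves \eqref{BP}. Hoffman's bound \cite{Hoffman} says that for a linear map $\psi$ and a polyhedral convex cone $P$ there is $\kappa$ with $\dist(z,\psi^{-1}(P))\le\kappa\dist(\psi(z),P)$ for all $z$. Choosing one $\kappa$ for the four cones and taking minima on both sides gives \eqref{ms} for all $z$.

Next we show that no $(\mu,\nu)\in N_\Gamma(0;0)$ satisfies \eqref{M1}, which here reads
\begin{equation}\label{exM}
\nu_1+3\nu_2=-3,\qquad\mu_1=\nu_1+2,\qquad\mu_2=\nu_2.
\end{equation}
Let $(\mu,\nu)$ be a regular normal to $\Gamma$ at a point $(y,\xi)\in\Gamma$.
\begin{itemize}
\item If $y\in\R^2_+\setminus\{0\}$, then $\Gamma$ is locally described by $(y_i,\xi_i)\in(\R_+\times\{0\})\cup(\{0\}\times\R_-)$ for $i=1,2$. The regular normal cones to this planar set are $\{0\}\times\R$, $\R\times\{0\}$ and $\R_-\times\R_+$. So $\mu_i\nu_i\le0$ for $i=1,2$.
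\item If $y=0$, then $\xi=0$, and the inclusion $Y\times\{0\}\subseteq\Gamma$ gives $\mu\in\widehat N_Y(0)=\{0\}$.
\item If $y\in R\setminus\{0\}$, then $\Gamma$ is locally the subspace $\R(1,1)\times D$. So $\mu_1+\mu_2=0$ and $\nu_1=\nu_2$.
\end{itemize}
Passing to limits, every $(\mu,\nu)\in N_\Gamma(0;0)$ satisfies
\[
\text{(A)}\quad\mu_1\nu_1\le0,\ \ \mu_2\nu_2\le0,\qquad\text{or}\qquad\text{(B)}\quad\mu_1+\mu_2=0,\ \ \nu_1=\nu_2.
\]
Under (A), system \eqref{exM} gives $\nu_2=0$, $\nu_1=-3$ and $\mu_1=-1$, so $\mu_1\nu_1>0$. Under (B), it gives $\nu_1=\nu_2=-\frac34$, so $\mu_1+\mu_2=\frac12$. Both are contradictions.

In agreement with Theorem \ref{main}, the pair $\bar\mu=(\frac54,-\frac34)$, $\bar\nu=(-\frac34,-\frac34)$ solves \eqref{exM} and lies in $N_{\cl\Gamma}(0;0)$. Indeed, it is a regular normal at each point $(0,(t,-t))\in\cl\Gamma\setminus\Gamma$ with $t>0$, near which $\cl\Gamma$ coincides with $R\times D$.

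The same failure occurs in a nonzero direction. Add a second upper level variable on which no function depends, and take $u=(0,1)$ and $v=0$.
\end{example}

\section{Conclusion}

The directional M-stationary condition of \cite{BYYZ} follows from the smooth problem \eqref{pen} and the single estimate \eqref{key}. The argument works for every closed set $Y$ and gives a multiplier that is normal, in the prescribed direction, to the closure of $\gph\widehat N_Y$. The closure has no effect when this graph is locally closed, and it cannot be omitted in general.

\end{document}
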